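# Recommending the Best Observation in "Black Box" Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Noisy optimization algorithms are analyzed with carefully chosen recommendation rules, but in practice one often returns the point that gave the largest single reward. We determine what this rule can achieve. If reward distributions are ordered by their means, any strategy with average cumulative regret $\bar r$ has simple regret at most $\bar r\log(e/\bar r)$ under this rule, whatever the noise level, and this is sharp. Conversely, under Gaussian or Laplace noise, a strategy that is good for this rule can be turned into one with small cumulative regret. We then find all the rates that are achievable in hierarchical optimization with unknown smoothness. For Gaussian noise whose variance varies over the domain within $[\kappa,1]$, the best exponent at near-optimality dimension $d$ drops from $1/(d+2)$ to $\kappa/(d+2)$. For bounded noise, the rates interpolate between those of cumulative regret and those of simple regret.

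**Keywords** — global optimization, multi-armed bandits, simple regret, cumulative regret, recommendation, hyper-parameter optimization.

## Introduction

A sequential optimization algorithm has two parts: an allocation strategy, which decides where to evaluate, and a recommendation, which decides what to return. The report of Shang (2017) uses two recommendations. Its theory returns an evaluated point chosen uniformly at random (Remark 1 there). Its hyper-parameter experiments return the point with the best reward so far, on the grounds that cross-validation leaves little noise (Remark 9 there). We ask what the second rule achieves when the noise is *not* small, and how one should allocate evaluations when this rule will be used.

There is reason to distrust it. The largest reward is a biased estimate (Smith and Winkler 2006), and selecting the best validation score can hurt (Ng 1997, Schneider et al. 2025). For independently drawn points, the true value at the best observation is a concomitant of an order statistic (David and Nagaraja 2003), but that theory does not cover adaptive strategies. Extreme bandits (Carpentier and Valko 2014) and the analysis of expected improvement with the best-observation incumbent (Wang et al. 2025) concern the best noisy value, rather than the quality of the point that produced it.

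The closest works compare the two usual regrets. Bubeck et al. (2011) show that a small cumulative regret prevents the best simple regret. With unknown smoothness, the simple regret rate $n^{-1/(d+2)}$ remains achievable up to logarithms (Grill et al. 2015, Shang et al. 2019, Bartlett et al. 2019). For cumulative regret such adaptation is impossible (Locatelli and Carpentier 2018), and Hadiji (2019) found all achievable rates on Hölder classes. We know of no corresponding theory for the best observation.

**Contribution** We give three results.

(i) The best observation inherits every cumulative regret guarantee, with at most a logarithmic loss, when rewards are stochastically ordered. The High-Confidence Tree algorithm (HCT) keeps its rate.

(ii) For common unbounded noises, optimizing for this rule is equivalent to minimizing cumulative regret, function by function. Under this rule, optimism is nearly optimal in finite-armed Gaussian bandits, while standard best arm identification methods have no polynomial rate.

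(iii) Our main result characterizes the achievable rates under unknown smoothness, for Gaussian noise of varying variance and for bounded noise. The rates of Hadiji (2019) reappear in the special case of constant Gaussian variance.

**Structure** Section 1 treats arbitrary arm spaces and Section 2 treats hierarchical optimization. Proofs are in the appendices.

## 1 Best-Observation Recommendation

### 1.1 Problem Formulation

Let $f:\mathcal X\to[0,1]$ attain its maximum $f^*$, and write $\Delta(x):=f^*-f(x)$ for the gap of $x$. A strategy knows its budget $n\ge4$. At step $t$ it picks $x_t$ and receives $r_t=f(x_t)+\epsilon_t$. Given the past, $r_t$ has a distribution function $F_{x_t}$ with mean $f(x_t)$. We write $\Delta_t:=\Delta(x_t)$, and the cumulative regret is $R_n:=\sum_{t\le n}\Delta_t$.

Ties are broken by independent uniform variables $V_t\in[0,1]$. Let $\mathcal F_t$ be generated by the internal randomness of the strategy and by $(r_s,V_s)_{s\le t}$. Thus $x_t$ is $\mathcal F_{t-1}$-measurable.

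**Definition 1** (Simple regret of the best observation). *Let $\hat t\le n$ maximize $(r_t,V_t)$ in lexicographic order. The recommended point is $x_{\hat t}$, and $S_n:=\Delta_{\hat t}$.*

Throughout, $S_n$ refers to this recommendation.

### 1.2 Analysis

**Assumption 1** (Ordered rewards). *If $f(x)<f(y)$, then $F_x\ge F_y$ pointwise.*

This holds for i.i.d. additive noise of any law, and for Bernoulli or normalized binomial rewards. The analysis compares the best step with the luckiest step. Define the quantile of the $t$-th reward by
$$U_t:=(1-V_t)F_{x_t}(r_t-)+V_tF_{x_t}(r_t).$$
This is the distributional transform (Rüschendorf 2009), so $U_t$ is uniform on $[0,1]$ given $\mathcal F_{t-1}$. Let $\tau:=\arg\max_{t\le n}U_t$.

**Lemma 2.** *Under Assumption 1, $S_n\le\Delta_\tau$ almost surely.*

The step $\tau$ is uniformly distributed. It is not independent of the evaluated points, because a strategy can react to its luck. The next theorem gives the price of this dependence (see Appendix A).

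**Theorem 3.** *Under Assumption 1, consider any strategy and let $\bar r:=\mathbb E[R_n]/n$.*

*(i) $\mathbb E[S_n]\le\bar r\log(e/\bar r)$.*

*(ii) For every $B>0$, $\ \mathbb E[S_n]\le 4B/n+\mathbb P(R_n>B)$.*

*Moreover, (i) is sharp. For every $\alpha>0$ there are two-armed problems with standard Gaussian noise, and strategies, such that $\bar r=n^{-\alpha+o(1)}$ and $\mathbb E[S_n]\ge(1-o(1))\,\bar r\log(e/\bar r)$.*

### 1.3 Equivalence with Cumulative Regret

**Assumption 2** (I.i.d. noise). *The noise has the same atomless law $Q$ at every point.*

For any law $Q$, write $\bar Q(u):=Q((u,\infty))$. An evaluation with gap $\Delta$ needs $\Delta$ more noise to become the best observation. We measure this handicap, and discount the cumulative regret accordingly:
$$\lambda_n(\Delta):=\inf\left\{\frac{\bar Q(u+\Delta)}{\bar Q(u)}:\bar Q(u)\ge n^{-2}\right\},\qquad R_n^\lambda:=\sum_{t\le n}\Delta_t\lambda_n(\Delta_t).$$
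For Laplace, logistic or Student noise, $\lambda_n$ is bounded below on $[0,1]$ by a positive constant. The standard Gaussian hazard rate at $z$ is at most $1+\max(z,0)$, so in that case
$$\lambda_n(\Delta)\ge\exp\big(-\Delta(2\sqrt{\log n}+2)\big),\qquad\Delta\in[0,1].\tag{1}$$

From a strategy $\mathcal A$ with budget $n$ we build two others. The first, Replay$(\mathcal A)$, runs $\mathcal A$ and then evaluates the same $n$ points again. The second addresses the fact that $\mathcal A$ can explore for free once it holds an exceptionally high reward.

**Algorithm 1: Race$(\mathcal A)$**

> **Initialize:** two independent copies of $\mathcal A$, each with best reward $-\infty$.
>
> **Loop** for $n$ steps: the copy with the *lower* best reward makes its next evaluation. Ties go to the first copy.

Neither construction depends on $f$ or $Q$.

**Theorem 4.** *Under Assumption 2, for every strategy $\mathcal A$ and every $f$:*

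*(i) $\mathbb E[S_{2n}(\mathrm{Replay}(\mathcal A))]\le 2\,\mathbb E[R_n(\mathcal A)]/n$.*

*(ii) $\mathbb E[R^\lambda_n(\mathrm{Race}(\mathcal A))]\le 2n\,\mathbb E[S_n(\mathcal A)]+2$.*

*(iii) If $\mathbb P(R_n^\lambda(\mathcal A)\ge B)\ge1/2$, then $\mathbb E[S_n(\mathcal A)]\ge B/(22n)$.*

The proof is in Appendix B.

### 1.4 Discussion

By (i) and (ii), the same guarantees can be obtained for $S_n$ as for $R_n/n$, on all functions simultaneously. For Laplace noise this holds up to constant factors, a doubling of the budget and an additive $O(1/n)$. For Gaussian noise there is a further factor of at most $\exp(O(\sqrt{\log n}))$.

This reverses the usual advice to prefer best arm identification for optimization. Consider a fixed finite-armed problem with standard Gaussian noise and a suboptimal arm.

- UCB has $\mathbb E[R_n]=O(\log n)$, so $\mathbb E[S_n]=O(\log^2n/n)$.
- Every strategy that tries all arms has $\mathbb E[S_n]\ge n^{-1-o(1)}$, by (iii) and (1).
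- Uniform allocation and Successive Rejects (Audibert et al. 2010) pull every arm $\Omega(n)$ times, so they have $\mathbb E[S_n]\ge\exp(-O(\sqrt{\log n}))$.

## 2 Hierarchical Optimization

### 2.1 Problem Formulation

Let $\{\mathcal P_{h,i}\}$ be a binary hierarchical partitioning of $\mathcal X$, with $2^h$ nonempty cells at depth $h$. Each cell has a representative point. We use the local smoothness and the near-optimality dimension of Grill et al. (2015), with the constants of Shang (2017).

**Definition 5** (Function class). *For $\nu,C>0$, $\rho\in(0,1)$ and $d\ge0$, the class $\mathcal C(\nu,\rho,C,d)$ consists of the $f:\mathcal X\to[0,1]$ with a maximizer $x^*$ such that, for all $h\ge0$:*

*(i) $f\ge f^*-\nu\rho^h$ on the cell of depth $h$ containing $x^*$;*

*(ii) $\mathcal N_h(3\nu\rho^h)\le C\rho^{-dh}$, where $\mathcal N_h(w)$ counts the cells of depth $h$ on which $\sup f\ge f^*-w$.*

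For $f$ in this class and rewards in $[0,1]$, HCT (Azar et al. 2014) with parameters $(\nu,\rho,\delta)$ satisfies $R_n=O(\log(n/\delta)^{1/(d+2)}n^{(d+1)/(d+2)})$ with probability $1-\delta$ (Shang 2017, Theorem 11). Taking $\delta=1/n$ and applying Theorem 3(ii) gives the following.

**Corollary 6.** *In this setting, under Assumption 1, HCT satisfies $\mathbb E[S_n]=O((\log n/n)^{1/(d+2)})$.*

We now drop the knowledge of $(\nu,\rho)$, and we also allow noise that violates Assumption 1.

**Assumption 3** (Noise models). *One of the following holds.*

*(G) The noise at $x$ is $\mathcal N(0,\sigma^2(x))$, for an unknown function $\sigma^2:\mathcal X\to[\kappa,1]$, where $0<\kappa\le1$. We set $\gamma:=0$.*

*(B) The noise has one fixed centered law $Q$ on $[-1,1]$ with finite Fisher information. At the upper end $b$ of its support, $\bar Q(b-s)\asymp s^p$ as $s\downarrow0$, where $p>2$. We set $\kappa:=1$ and $\gamma:=1/p$.*

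Finite Fisher information means that the square root of the density is absolutely continuous on $\mathbb R$ with a square-integrable derivative. An example for (B) is the density proportional to $(1-z^2)^{p-1}$.

### 2.2 Achievable Rates

Following Hadiji (2019), we compare strategies through their exponents.

**Definition 7** (Rate function). *A function $\theta:(0,\infty)\to[0,\infty)$ is achievable if one strategy satisfies, for every $d>0$ and every $(\nu,\rho,C)$,*
$$\sup\mathbb E[S_n]\le n^{-\theta(d)+o(1)}.$$
*The supremum is over $f\in\mathcal C(\nu,\rho,C,d)$ and, in model (G), over $\sigma^2$.*

**Theorem 8.** *Under Assumption 3, $\theta$ is achievable if and only if $\theta\le\theta_a$ for some $a\in[\gamma,\kappa/2]$, where*
$$\theta_a(d):=\min\{a,\ g_a(d)\},\qquad g_a(d):=\max\left\{\frac{\kappa-a}{d+1},\ \frac{\kappa-a+\gamma}{d+2}\right\}.$$

Intuitively, an evaluation with gap below $n^{-\gamma}$ can become the best observation with probability about $n^{-\kappa}$, while larger gaps are harmless. A strategy that aims at the rate $n^{-a}$ must therefore keep $\sum_t\min(\Delta_t,n^{-\gamma})$ below $n^{\kappa-a}$. The two terms of $g_a$ correspond to the two terms of this minimum.

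Necessity is proved in Appendix E. Sufficiency follows from the next algorithm.

### 2.3 Duel-then-Commit

#### 2.3.1 DTC Algorithm

Let $\ell:=\lceil\log n\rceil$ and $b_s:=\sqrt{8\ell/s}$. The subroutine Tree applies successive elimination (Even-Dar et al. 2006) at each depth. It can be interrupted at any time.

**Algorithm 2: Tree$(D)$**

> **Initialize:** $A_0\leftarrow\{\text{root}\}$. The *candidate* is the representative of the root.
>
> **For** $h=0,1,\dots$, with $w_h:=\ell\,2^{-h/D}$:
>
> 1. In pass $s=1,2,\dots$, evaluate the representative of each remaining cell of $A_h$ once. Let $\hat\mu$ be the mean of a cell's $s$ rewards. Discard the cells with $\hat\mu<\max\hat\mu-w_h-2b_s$, the maximum being over the remaining cells.
> 2. Stop after the first pass with $4b_s\le w_h$.
> 3. Make the representative of any survivor the candidate. Let $A_{h+1}$ be the set of children of the survivors.

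Duel-then-Commit (DTC) keeps a *champion* $z$, and interrupts any search that falls too far behind it.

**Algorithm 3: Duel-then-Commit**

> **Input:** $n,\kappa,\gamma$ and $a\in[\gamma,\kappa/2]$.
>
> **Initialize:** $B\leftarrow n^{\kappa-a}$; $m\leftarrow n^\kappa/(16\ell^2)$; $z$ arbitrary.
>
> **Duel(challenger, $T$):** For $s=1,\dots,T$, let the challenger make one evaluation, then evaluate $z$. Let $G_s$ be the challenger's total reward minus that of $z$ in this duel. Stop if $T>Bn^\gamma$ and $G_s<-2B$.
>
> **For** each epoch $T=1,2,4,\dots$ with $T\le m$, and each $j=1,\dots,\ell^2$:
>
> 1. Run Duel with a fresh Tree$(j/\ell)$ as challenger. Let $y$ be its last candidate.
> 2. Run Duel with the fixed point $y$ as challenger. If it ends at step $s$ with $G_s>4\sqrt{\ell s}$, set $z\leftarrow y$.
>
> Spend the remaining budget on $z$.

The grid of smoothness values followed by validation comes from Grill et al. (2015) and Shang et al. (2019). Using earlier epochs as a benchmark for later ones is an idea of Hadiji (2019).

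#### 2.3.2 Analysis

The notation $\tilde O$ hides constants and powers of $\log n$ that depend only on the function class and the noise model.

**Theorem 9.** *Under Assumption 3, for every $d\ge0$ and every $(\nu,\rho,C)$, DTC satisfies $\sup\mathbb E[S_n]=\tilde O(n^{-\theta_a(d)})$, with the supremum of Definition 7.*

The proof is in Appendix D.

### 2.4 Discussion

We have $\min\{a,(\kappa-a)/(d+1)\}\le\kappa/(d+2)$. Since $a\ge\gamma$, it follows that
$$\theta_a(d)\le\frac{\kappa}{d+2},\tag{2}$$
with equality for $a=\max\{\gamma,\kappa/(d+2)\}$.

**Varying variance.** In model (G), the best exponent at dimension $d$ is $\kappa/(d+2)$. The lower bound holds even on the single known class $\mathcal C(1,2^{-1/d},1,d)$. Letting the standard deviation vary by a factor of two therefore divides the exponent by four. With a free choice of recommendation, the exponent would not change.

**Unknown smoothness.** In model (G), no strategy has the best exponent at two values of $d$. For $\kappa=1$ we get $\min\{a,(1-a)/(d+1)\}$. These are the rates of Hadiji (2019) for $R_n/n$ with Hölder exponent $1/d$, in agreement with Theorem 4. In neither model is $d\mapsto1/(d+2)$ achievable. The adaptive guarantee of parallel optimistic optimization thus cannot be kept with the best observation.

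**Bounded noise.** In model (B), the choice $a=1/p$ is optimal for all $d\ge p-2$ at once. The rates tend to those of cumulative regret as $p\to\infty$, and to $1/(d+2)$ as $p\downarrow2$. For example, $p=3$ and $a=1/2$ give $\theta_a(2)=5/24$, strictly between the two limiting values $1/6$ and $1/4$.

*Remark 1.* The noise is drawn afresh at each step. In hyper-parameter optimization this corresponds to reshuffled splits, with $f$ the expected validation score on the given dataset. Overfitting to the dataset itself is a separate question.

## Conclusion

Returning the best observation does not require small noise. With ordered rewards, a small cumulative regret is sufficient, and for common unbounded noises the two objectives are essentially equivalent. With varying variance or bounded noise, the rule has its own rates, given by Theorem 8.

**Future Work** Theorem 8 determines exponents but not logarithmic factors. DTC also uses $n$, $\kappa$ and $\gamma$, and we do not know which rates remain achievable when the noise model is unknown.

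# Appendices

## A Proofs of Lemma 2 and Theorem 3

*Proof of Lemma 2.* Let $\Psi_x(r,v):=(1-v)F_x(r-)+vF_x(r)$. It is nondecreasing in $(r,v)$ for the lexicographic order. Suppose that $f(x_{\hat t})<f(x_\tau)$. By Assumption 1 and the definition of $\hat t$,
$$U_{\hat t}=\Psi_{x_{\hat t}}(r_{\hat t},V_{\hat t})\ge\Psi_{x_\tau}(r_{\hat t},V_{\hat t})\ge\Psi_{x_\tau}(r_\tau,V_\tau)=U_\tau .$$
The $U_t$ are almost surely distinct, so $\hat t=\tau$, a contradiction. □

*Proof of Theorem 3.* Let $p_t:=\mathbb P(\tau=t\mid\mathcal F_{t-1})$. Lemma 2 gives
$$\mathbb E[S_n]\le\sum_{t}\mathbb E[\Delta_t\mathbb 1_{\tau=t}]=\sum_t\mathbb E[\Delta_tp_t].\tag{3}$$

**Step 1: Bound in expectation.** Let $W_t:=1-\max_{s\ne t}U_s$. The variables $U_t,\dots,U_n$ are i.i.d. uniform and independent of $\mathcal F_{t-1}$, so $p_t=\mathbb E[W_t\mid\mathcal F_{t-1}]$. Since $\mathbb P(W_t>w)=(1-w)^{n-1}$ on $[0,1]$, we have for $c\ge0$
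$$\mathbb E[(nW_t-c)_+]=(1-c/n)_+^n\le e^{-c}.$$
As $\Delta_t\in[0,1]$,
$$\mathbb E[\Delta_tp_t]=\mathbb E[\Delta_tW_t]\le\frac{c\,\mathbb E[\Delta_t]+e^{-c}}{n}.$$
Summing gives $\mathbb E[S_n]\le c\bar r+e^{-c}$. Take $c=\log(1/\bar r)$, or $c\to\infty$ if $\bar r=0$.

**Step 2: Bound from a high-probability guarantee.** The indicator $I_t:=\mathbb 1_{R_t\le B}$ is $\mathcal F_{t-1}$-measurable, and $\sum_tI_t\Delta_t\le B$. Hence
$$\mathbb E[S_n]\le\mathbb P(R_n>B)+\sum_t\mathbb E[I_t\Delta_tp_t]\le\mathbb P(R_n>B)+B\,\mathbb E[\max_tp_t].$$
Let $k:=\lfloor n/2\rfloor$. For $t\le k$ we have $p_t\le1/(n-t+1)\le2/n$. For $t>k$ we have $p_t\le1-\max_{s\le k}U_s$, whose mean is $1/(k+1)\le2/n$. Thus $\mathbb E[\max_tp_t]\le4/n$.

**Step 3: Sharpness.** Take two arms with means $1$ and $1-\Delta$, where $\Delta:=1/\log n$. Let $L:=\alpha\log n$ and $k:=\lceil n/L^2\rceil$, and define $u$ by $\bar Q(u)=L/n$.

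The strategy pulls the first arm $n-k$ times. It switches to the second arm for the last $k$ steps if and only if no reward has exceeded $1+u$. This has probability $q=(1-L/n)^{n-k}=n^{-\alpha+o(1)}$. Thus $\bar r=\Delta qk/n=n^{-\alpha+o(1)}$, and $\log(e/\bar r)\sim L$.

After a switch, any reward above $1+u$ makes the second arm the recommended one. By (1), $\bar Q(u+\Delta)\sim L/n$. Since $kL/n\to0$,
$$\mathbb E[S_n]\ge\Delta q\big(1-(1-\bar Q(u+\Delta))^k\big)\sim\Delta q\,kL/n=\bar rL.\qquad\square$$

## B Proof of Theorem 4

**Step 1: Replay.** Apply (3) with budget $2n$. For $t\le n$ we have $p_t\le1/(2n-t+1)\le1/n$. For $t>n$, the gap $\Delta_t=\Delta_{t-n}$ is $\mathcal F_n$-measurable and $\mathbb P(\tau=t\mid\mathcal F_n)\le1/n$. This proves (i).

**Step 2: A lower bound on $S_n$.** Let $Z_t:=\max_{s\le t}r_s-f^*$, with $Z_0:=-\infty$. Since $r_s-f^*\le\epsilon_s$, we have $\hat t=t$ whenever
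$$\epsilon_t-\Delta_t>\max(Z_{t-1},\epsilon_{t+1},\dots,\epsilon_n).$$
Let $M$ be the maximum of $n-1$ draws from $Q$, independent of everything else. Conditioning on $\mathcal F_{t-1}$, and using that $\bar Q$ is nonincreasing, we get
$$\mathbb E[S_n]\ge\sum_t\mathbb E\big[\Delta_t\,\bar Q(\max(Z_{t-1},M)+\Delta_t)\big].\tag{4}$$

**Step 3: Race.** Generate two complete independent runs of $\mathcal A$, of which Race reveals initial segments. If Race makes the $t$-th evaluation of the first run, then $Z_{t-1}$ of that run is at most the largest of the $n$ noises of the second run. By symmetry and atomlessness, this largest noise is at least $z$ with probability $n\,\mathbb E[\bar Q(\max(z,M))]$. So the first run contributes at most
$$n\sum_t\mathbb E\big[\Delta_t\lambda_n(\Delta_t)\,\bar Q(\max(Z_{t-1},M))\big]$$
to $\mathbb E[R_n^\lambda]$. For every $v$ we have $\lambda_n(\Delta)\bar Q(v)\le\bar Q(v+\Delta)+n^{-2}$. By (4), the contribution is at most $n\,\mathbb E[S_n(\mathcal A)]+1$. The same holds for the second run, which proves (ii).

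**Step 4: The strategy itself.** Choose $u$ with $\bar Q(u)=1/(4n)\ge n^{-2}$. The independent events $E:=\{\max_t\epsilon_t\le u\}$ and $\{M\le u\}$ each have probability at least $3/4$. Restricting (4) to them gives
$$\mathbb E[S_n]\ge\frac34\cdot\frac1{4n}\,\mathbb E[R_n^\lambda\mathbb 1_E]\ge\frac{3}{16n}\cdot\frac B4\ge\frac B{22n}.\qquad\square$$

## C Tail Estimates

All laws in Assumption 3 are centered and 1-sub-Gaussian. The next lemma contains the only other facts we need about them.

**Lemma 10.** *Under Assumption 3, the following hold for large $n$.*

*(i) There is $u_n$ such that, uniformly over the allowed laws $Q$ and over $\Delta\in[0,1]$,*
$$\bar Q(u_n)\ge2\ell/n,\qquad\Delta\,\bar Q(u_n+\Delta/2)\le\tilde O(n^{-\kappa})\min(\Delta,n^{-\gamma}).$$

*(ii) There are allowed laws $Q_-,Q_+$, a constant $c\in(0,1]$ and levels $v_n$ such that*
$$\bar Q_-(v_n)\le\frac1{8n},\qquad\bar Q_+(v_n+cn^{-\gamma})\ge n^{-\kappa-o(1)}.$$

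*(iii) There is $J<\infty$ such that shifting $k$ independent draws from $Q_+$ by $s$ changes their joint law by at most $|s|\sqrt{Jk}$ in total variation.*

*Proof.* In model (G), let $w$ be the point where the standard Gaussian tail equals $2\ell/n$, and set $u_n:=\sqrt\kappa\,w>0$. The Gaussian hazard bound gives $e^{-w^2/2}=\tilde O(1/n)$. So every allowed law satisfies
$$2\ell/n\le\bar Q(u_n)\le e^{-\kappa w^2/2}=\tilde O(n^{-\kappa}).$$
For (ii), take $Q_-=\mathcal N(0,\kappa)$, $Q_+=\mathcal N(0,1)$, $c=1$ and $v_n=\sqrt{2\kappa\log(8n)}$.

In model (B), let $c_1s^p\le\bar Q(b-s)\le c_2s^p$ for small $s$. Set $s_n:=(2\ell/(c_1n))^{1/p}$ and $u_n:=b-s_n$. Then $\bar Q(u_n)\ge2\ell/n$. Moreover, $\bar Q(u_n+\Delta/2)$ is $\tilde O(1/n)$ and vanishes for $\Delta\ge2s_n$. For (ii), take $Q_\pm=Q$ and $v_n=b-2cn^{-1/p}$, with $c_2(2c)^p\le1/8$.

For (iii), let $\varphi$ be the density of $Q_+$ and $J:=\|(\sqrt\varphi)'\|_2^2$. Then $\|\sqrt{\varphi(\cdot-s)}-\sqrt\varphi\|_2^2\le Js^2$. This squared Hellinger distance is subadditive over products, and its square root bounds the total variation distance. □

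## D Regret Analysis for DTC

Fix $f\in\mathcal C(\nu,\rho,C,d)$ and take $n$ large. The duels use at most $\sum_T4T\ell^2\le8m\ell^2\le n/2$ evaluations.

The algorithm uses two kinds of noise sums. The first is over the first $s$ evaluations of a cell in a run of Tree. The second is over the first $s$ evaluations of a duel, with alternating signs.

Fix the kind, the step at which the sum begins, and $s$. The sum is then $\sum_tc_t\epsilon_t$, with predictable $c_t\in\{-1,0,1\}$ and $\sum_tc_t^2\le s$. By the sub-Gaussian Azuma inequality, its absolute value exceeds $\sqrt{8\ell s}$ with probability at most $2n^{-4}$. Let $\mathcal E$ be the event that this never happens. A union bound gives $\mathbb P(\mathcal E^c)\le4/n^2$.

**Lemma 11.** *There are $j\le\ell^2$ and $\Lambda=\tilde O(1)$, depending only on $n$ and the class, such that the following holds on $\mathcal E$. After any number $T\ge1$ of evaluations, a run of Tree$(j/\ell)$ has cumulative regret at most $\Lambda T^{(d+1)/(d+2)}$, and its candidate has gap at most $\Lambda T^{-1/(d+2)}$.*

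*Proof.* Write $\rho=2^{-1/D_0}$. Take $j:=\lceil D_0\ell\rceil$ and $D:=j/\ell\in[D_0,D_0+1/\ell]$. Once $\ell\ge\max(\nu,D_0)$, we have $j\le\ell^2$ and $w_h\ge\nu\rho^h$. The ratio $w_{h-1}/w_h=2^{1/D}$ is bounded away from $1$ and $\infty$.

**Step 1: Surviving cells.** The representative of the cell containing $x^*$ has gap at most $w_h$, and all means are accurate to within $b_s$. So this cell is never discarded. Comparing with it, the representative of any survivor of pass $s$ has gap at most $2w_h+4b_s$. This is at most $3w_h$ after the last pass, and at most $12b_s$ after an earlier one.

A complete depth has $s_h=\lceil128\ell/w_h^2\rceil$ passes. Since $w_h\le\ell$, we have $w_h^{-2}\le s_h=\tilde O(w_h^{-2})$. The regret at depth $h$ is at most
$$|A_h|\Big(1+\sum_{s<s_h}12b_s\Big)=\tilde O(|A_h|/w_h).\tag{5}$$

**Step 2: Number of cells.** A completed depth $h$ has $w_h\ge4b_n\ge1/n$, and at most $\mathcal N_h(3w_h)$ survivors. If $w_h>\nu$, this number is at most $2^h\le(\ell/\nu)^D=\tilde O(w_h^{-d})$.

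Otherwise, let $k$ be the largest integer with $\nu\rho^k\ge w_h$. Then $0\le k\le h$ and $2^{k+1}>(\nu/w_h)^{D_0}$. Since $2^h=(\ell/w_h)^D$,
$$\mathcal N_h(3w_h)\le2^{h-k}\mathcal N_k(3\nu\rho^k)\le2\ell^D\nu^{-D_0}w_h^{-(D-D_0)}\cdot C(\nu/w_h)^d .$$
Here $w_h^{-(D-D_0)}\le n^{1/\ell}\le e$. Each survivor has two children, so every depth that is reached satisfies
$$|A_h|=\tilde O(w_h^{-d}).\tag{6}$$

**Step 3: Conclusion.** Let $\delta:=T^{-1/(d+2)}$. By (5) and (6), the depths with $w_h\ge\delta$ cost $\tilde O(\delta^{-(d+1)})=\tilde O(T\delta)$ in total.

If $w_h<\delta$, then $h\ge1$, and each survivor of depth $h-1$ was evaluated $s_{h-1}$ times. Hence $|A_h|\le2Tw_{h-1}^2$. By (5), such a depth costs $\tilde O(Tw_h)$, and these costs sum to $\tilde O(T\delta)$.

Finally, let $H$ be the first depth not completed. By (6),
$$T\le\sum_{h\le H}|A_h|s_h=\tilde O(w_H^{-(d+2)}),$$
so $w_H=\tilde O(\delta)$. The candidate has gap at most $3w_{H-1}$ if $H\ge1$, and at most $1\le w_0$ if $H=0$. □

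*Proof of Theorem 9.* Let $\omega:=n^{-\theta_a(d)}$. Steps 1 to 3 take place on $\mathcal E$.

**Step 1: Duels.** Let $R'_s$ be the challenger's regret after $s$ steps of a duel. Then
$$|G_s-(s\Delta(z)-R'_s)|\le4\sqrt{\ell s}\le n^{\kappa/2}\le B.$$
This has four consequences.

(a) The gap of the champion never increases.

(b) A challenger whose regret stays at most $B$ is not interrupted.

(c) After an uninterrupted duel with $y$, the champion has gap at most $\Delta(y)+8\sqrt{\ell/T}$.

(d) If $T>Bn^\gamma$, the two sides of a duel have total regret at most $2T\Delta(z)+3B+1$. Indeed, $G_{s-1}\ge-2B$ at the last step $s$, with $G_0:=0$.

**Step 2: Quality of the champion.** Define
$$T^*:=\min\Big\{m,\ \max\big\{Bn^\gamma,\ (B/\Lambda)^{(d+2)/(d+1)}\big\}\Big\}.$$
In an epoch $T\le T^*$, either $T\le Bn^\gamma$ or $\Lambda T^{(d+1)/(d+2)}\le B$. By Lemma 11 and (b), neither duel for the index $j$ of that lemma is interrupted. By (a) and (c), the epoch ends with $\Delta(z)=\tilde O(T^{-1/(d+2)})$.

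By the definition of $g_a$ and by (2),
$$(T^*)^{-1/(d+2)}=\tilde O\big(n^{-\min\{\kappa/(d+2),\,g_a(d)\}}\big)=\tilde O(\omega).$$
So by (a), throughout any epoch $T$ we have $\Delta(z)=\tilde O(T^{-1/(d+2)}+\omega)$. The final champion has gap at most some deterministic $\zeta=\tilde O(\omega)$.

**Step 3: Cost of the duels.** Since $T\le n^\kappa$, inequality (2) gives $T\Delta(z)=\tilde O(n^\kappa\omega)$. Also $1\le B\le n^\kappa\omega$. There are $\tilde O(1)$ duels, so by (d) the epochs with $T>Bn^\gamma$ have total regret $\tilde O(n^\kappa\omega)$. The other epochs contain $\tilde O(Bn^\gamma)$ evaluations. Therefore
$$\sum_{t\text{ in a duel}}\min(\Delta_t,n^{-\gamma})=\tilde O(n^\kappa\omega).\tag{7}$$
The sum is always at most $n$, so (7) also holds in expectation.

**Step 4: The best observation.** The last $\lceil n/2\rceil$ evaluations are at the final champion. By Lemma 10(i), one of them has noise above $u_n$, except with probability $(1-2\ell/n)^{n/2}\le1/n$.

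Suppose this happens and $\mathcal E$ holds. Then the best reward exceeds $f^*-\zeta+u_n$. If $\Delta_{\hat t}>2\zeta$, then $\hat t$ belongs to a duel and $\epsilon_{\hat t}>u_n+\Delta_{\hat t}/2$.

Whether step $t$ belongs to a duel is $\mathcal F_{t-1}$-measurable. Writing $Q_x$ for the noise law at $x$, we obtain
$$\mathbb E[S_n]\le2\zeta+\frac1n+\frac4{n^2}+\mathbb E\Big[\sum_{t\text{ in a duel}}\Delta_t\,\bar Q_{x_t}(u_n+\Delta_t/2)\Big].$$
By Lemma 10(i) and (7), this is $\tilde O(\omega)$. □

## E Proof of the Lower Bound in Theorem 8

Fix a strategy that achieves $\theta$. As in Locatelli and Carpentier (2018), we hide a peak in a region that the strategy cannot afford to explore. Here, the limit on exploration comes from the risk of producing the best observation in that region.

**Step 1: The instances.** Let $\mathcal C_d:=\mathcal C(1,2^{-1/d},1,d)$. In this class, condition (ii) of Definition 5 always holds. Fix $d>0$ and $\beta>0$. With the notation of Lemma 10, set
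$$\eta:=n^{-\beta},\qquad\Delta:=c\,n^{-\max(\beta,\gamma)}\le\eta .$$
Call the two cells of depth one *left* and *right*. In all instances, the noise is $Q_-$ on the left and $Q_+$ on the right.

Let $f_0$ equal $1/2$ on the left and $1/2-\Delta$ on the right. For large $n$, it belongs to $\mathcal C_{d'}$ for every $d'>0$.

Let $h$ be the largest integer with $2^{-h/d}\ge2\eta$. The right cell contains $K=2^{h-1}\ge(2\eta)^{-d}/4$ cells of depth $h$. Let $f_j$ equal $1/2+\eta$ on the $j$-th of them, and $f_0$ elsewhere. All gaps of $f_j$ are at most $2\eta$, and they vanish on cell $j$. So $f_j\in\mathcal C_d$.

Write $\mathbb P_j$ for the law under $f_j$. Let $N$ count the evaluations on the right, and $N_j$ those in cell $j$.

**Step 2: Limited exploration misses the peak.** We claim that
$$\mathbb P_0(N\le m_n)\ge\tfrac34\ \text{ for large }n\quad\text{and}\quad m_n\eta^{d+2}\to0\qquad\Longrightarrow\qquad\theta(d)\le\beta.\tag{8}$$
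Let $k:=\lfloor8m_n/K\rfloor$. Let $E_j$ be the event that $N_j\le k$ and the recommended point is outside cell $j$. When $N\le m_n$, at most $K/8+1$ of these events fail. Hence, for large $n$, some $j$ has $\mathbb P_0(E_j)\ge1/2$.

Generate the rewards in cell $j$ from a separate i.i.d. sequence. Then $E_j$ depends only on the first $k$ terms of this sequence, and on independent randomness that has the same law under $f_0$ and $f_j$. By Lemma 10(iii),
$$|\mathbb P_j(E_j)-\mathbb P_0(E_j)|\le2\eta\sqrt{Jk}=O\big(\sqrt{m_n\eta^{d+2}}\big)\to0 .$$
Under $f_j$, every point outside cell $j$ has gap at least $\eta$. So $\mathbb E_j[S_n]\ge\eta/4$ for large $n$, which proves (8).

Taking $m_n=n$ gives $\theta(d)\le1/(d+2)$. Thus $a^*:=\sup_d\theta(d)$ is finite.

If $a^*\le\gamma$, then $\theta\le\theta_\gamma$. Indeed, in model (G) we have $\theta=0$, and in model (B) we have $\theta(d)\le\min\{\gamma,1/(d+2)\}$. From now on, assume $a^*>\gamma$.

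**Step 3: A good rate on $f_0$ limits exploration.** Take $a\in(\gamma,a^*)$ and $\beta<a$. Since $f_0$ lies in every $\mathcal C_{d'}$, we have $\mathbb E_0[S_n]\le n^{-a}$ for large $n$.

Let $t_0$ be the first step whose reward exceeds $1/2+v_n$, with $t_0=\infty$ if there is none. Let $\pi$ be the probability under $f_0$ that $t_0\le n$ and $x_{t_0}$ is on the right. Let $N'$ count the evaluations on the right up to and including step $\min(t_0,n)$.

Given the past, each evaluation on the right exceeds the threshold with probability
$$q:=\bar Q_+(v_n+\Delta)\ge n^{-\kappa-o(1)}.$$
Summing over steps gives $\pi=q\,\mathbb E_0[N']$.

Suppose $x_{t_0}$ is on the right. With conditional probability at least $7/8$, no later reward on the left exceeds the threshold, and the recommended point is then on the right. Hence $\mathbb E_0[S_n]\ge\frac78\Delta\pi$, and
$$\pi\le2n^{-a}/\Delta\to0 .$$
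We have $N=N'$ unless $t_0\le n$, an event of probability at most $1/8+\pi$. With $m_n:=32n^{-a}/(\Delta q)$, Markov's inequality gives, for large $n$,
$$\mathbb P_0(N>m_n)\le\frac18+\pi+\frac1{16}\le\frac14 .$$

**Step 4: Conclusion.** We have $m_n\le n^{\kappa-a+\max(\beta,\gamma)+o(1)}$. So (8) applies when
$$\beta(d+2)>\kappa-a+\max(\beta,\gamma),$$
that is, when $\beta>g_a(d)$. Therefore $\theta(d)\le\beta$ whenever $\max\{g_a(d),0\}<\beta<a$. Letting $a\uparrow a^*$ and using $\theta\le a^*$, we obtain
$$\theta(d)\le\min\big\{a^*,\ \max\{g_{a^*}(d),0\}\big\}\qquad\text{for all }d>0.$$
If $a^*>\kappa/2$, the right-hand side is at most $\max\{0,\ \kappa-a^*,\ (\kappa-a^*+\gamma)/2\}$. This constant is smaller than $a^*$, which contradicts the definition of $a^*$. Hence $a^*\in(\gamma,\kappa/2]$ and $\theta\le\theta_{a^*}$. □
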